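# Matrix convex functions in variable ordering settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function that is convex on Hermitian matrices of all sizes for the Löwner order must be analytic, and on the whole real line it must be a polynomial of degree at most two. We determine what happens when the order may vary from point to point but equals the Löwner order at scalar matrices. Let $0<\alpha\le1$ and $N\ge4$. An $\alpha$-Hölder ordering of this kind that makes $X\mapsto f(X)$ $K$-convex on $N\times N$ matrices exists over every compact spectral interval if and only if $f$ is affine, or $f''$ is positive and locally in the Hölder–Zygmund class $\Lambda^\alpha$. Over each such interval, one explicit ordering then works in all dimensions. We also prove a version on the whole line for $\alpha=1$. For polynomials in several Hermitian contractions, we show that the trace Jensen inequality is equivalent to $K$-convexity for explicit Lipschitz orderings, up to arbitrarily small quadratic terms.

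**Keywords:** Variable ordering structure; $K$-convexity; minimal variable $K$-convexification; matrix convex function; Zygmund class

**Mathematics Subject Classifications:** 90C29; 47A63; 26B25

## 1. Introduction

Let $C$ be a convex set and let $K$ assign a proper cone $K(y)$ to each $y\in C$. A mapping $F$ is *$K$-convex* on $C$ if
$$\lambda F(x)+(1-\lambda)F(x')-F(y)\in K(y),\qquad y=\lambda x+(1-\lambda)x', \tag{1}$$
for all $x,x'\in C$ and $\lambda\in[0,1]$. This notion was introduced in [1] for vector optimization with variable ordering structures [3], where it turns stationarity into a sufficient optimality condition. Convergence results such as [2, Theorem 4.3] also require that $K$ be Lipschitz continuous and that its values lie in a common pointed cone.

One therefore wants to know for which $F$ a regular ordering $K$ exists. Bouza Allende, Hernández Escobar and Rückmann [4] introduced the smallest candidate, the *minimal variable $K$-convexification* $K_F$. They computed it for a class of plane curves and proved its Lipschitz continuity under an additional hypothesis. They also proposed to keep $K_F$ on a subset and to enlarge it elsewhere in order to gain regularity [4, Remark 4.1]. Further classes of mappings were left open; test problems are constructed in [5].

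We study this question for the matrix functions $F(X)=f(X)$, the standard objects of cone convexity. For the fixed Löwner order the answer is very restrictive. By the theory of Kraus, Bendat and Sherman [6–8], convexity in all dimensions forces $f$ to be analytic, and of degree at most two if its domain is $\mathbb R$. In particular, the matrix exponential is not convex.

At a scalar matrix, $K_F$ is the positive semidefinite cone whenever $f$ is smooth, convex and not affine. We keep $K_F$ at these points, and we call an ordering *normalized* if it is the Löwner order at all scalar matrices. Some such condition is needed: otherwise, for smooth $f$ with $f''>0$ on a compact interval, [4, Theorem 4.1] supplies a wide constant cone. The only constant normalized ordering is the Löwner order.

We prove three results.

- **Compact spectral intervals (Theorem 4.1).** Let $f$ be any real function on an open interval, $0<\alpha\le1$ and $N\ge4$. A normalized $\alpha$-Hölder ordering that makes $F$ $K$-convex on $N\times N$ matrices exists over every compact subinterval if and only if $f$ is affine, or $f''>0$ and $f''\in\Lambda^\alpha$ locally. In that case an explicit ordering works for all $N$ at once. For Lipschitz orderings the exact condition is thus the Zygmund condition, which allows $f''$ to be nowhere differentiable.
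- **The whole line (Theorem 4.2).** For $\alpha=1$ we characterize the functions on $\mathbb R$ for which the explicit ordering works without any bound on the spectrum. They include $e^t$, $\cosh t$, $\sqrt{1+t^2}$ and $\log(1+e^t)$.
- **Several variables (Theorem 5.1).** A symmetric polynomial in noncommuting Hermitian contractions satisfies the trace Jensen inequality if and only if, after adding any positive multiple of $\sum_j x_j^2$, it is $K$-convex in all dimensions for an ordering from an explicit Lipschitz family. For the Löwner order, the degree is at most two [9].

Smallest fixed cones for matrix mappings are studied in [10], and monotonicity for cone fields on positive definite matrices in [11]. The operator Jensen inequality characterizes matrix convexity [12,13]. Bourin and Lee [14] prove a Jensen inequality for every convex $f$ up to two unitary conjugations. Their unitaries depend on all the data, so they do not define a cone at the point $y$ in (1).

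Our construction uses kernels that also occur in the Howland–Kato problem on positive commutators [15,17]. Frank and Ivanisvili [16] proved that $e^{-c|s-t|}(h(s)-h(t))/(s-t)$ is positive semidefinite for $h=\arctan$ and suitable $c$. They take logarithms, differentiate in both variables and apply Schoenberg's theorem. Propositions 3.1 and 3.2 follow the same scheme for rough $h$. They are tools here, and we claim no priority for them.

Section 2 fixes the notation and defines the orderings. Section 3 proves sufficiency, and Section 4 proves necessity and the two characterizations. Section 5 treats polynomials in several variables, Section 6 computes $K_F$ for the exponential, and Section 7 lists some open questions.

## 2. Notations and preliminary results

Let $\mathbb H^N$ be the space of Hermitian $N\times N$ matrices, with $\langle L,Z\rangle=\operatorname{tr}LZ$, Frobenius norm $\|\cdot\|$, operator norm $\|\cdot\|_{\rm op}$ and identity $\mathrm{Id}$. Its positive semidefinite cone is $\mathbb H^N_+$, and $\succeq$ is the Löwner order. For an interval $J$, the convex set $\mathbb H^N(J)$ consists of the matrices with spectrum in $J$. We put $\operatorname{osc}Y=\lambda_{\max}(Y)-\lambda_{\min}(Y)$. Given $f\colon J\to\mathbb R$, we write $F(X)=f(X)$ for the matrix function.

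**Definition 2.1.**

- A *variable ordering* is a mapping $K$ whose values are proper cones, that is, closed, convex, pointed cones with nonempty interior. The dual cone of $K(y)$ is $K^*(y)$.
- $K$ is *$\alpha$-Hölder* (*Lipschitz* if $\alpha=1$) if the Hausdorff distance between the sections of $K(y)$ and $K(y')$ by the unit sphere is at most a constant times $\|y-y'\|^\alpha$.
- A variable ordering on $\mathbb H^N(J)$ is *normalized* if $K(t\,\mathrm{Id})=\mathbb H^N_+$ for all $t\in J$.

For continuously differentiable $F$, let
$$\widehat F(X,Y)=F(X)-F(Y)-DF(Y)(X-Y).$$
The cone $K_F(Y)$ is the closed convex conic hull of all $\widehat F(X,Y)$. If $K_F(Y)\subset K(Y)$ for all $Y$, then $F$ is $K$-convex, and the converse holds when $K$ has a closed graph [4, Lemmas 2.2 and 4.1].

Suppose that $f$ is smooth, convex and not affine. Then $\widehat F(X,t\,\mathrm{Id})\succeq0$, and rank-one perturbations of $t\,\mathrm{Id}$ produce every extreme ray of $\mathbb H^N_+$. Hence $K_F(t\,\mathrm{Id})=\mathbb H^N_+$, as stated in the introduction.

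Divided differences are denoted by $f[t_0,\dots,t_k]$. A real symmetric kernel $k(s,t)$ is *positive* if all matrices $(k(s_i,s_j))$ are positive semidefinite. If $P_s$ are the spectral projections of $Y$, we put
$$k_Y(Z)=\sum_{s,t}k(s,t)P_sZP_t .$$
By Schur's product theorem, $k_Y$ preserves $\mathbb H^N_+$ when $k$ is positive. Moreover, $DF(Y)=k_Y$ for $k(s,t)=f[s,t]$; see [8, Chapter V].

**Definition 2.2.** For $0<\alpha\le1$ and $c>0$, let
$$m(s,t)=e^{-c|s-t|^\alpha},\qquad K_{\alpha,c}(Y)=\{Z\in\mathbb H^N: m_Y(Z)\succeq0\}.$$

Equivalently,
$$m_Y(Z)=\int e^{i\tau Y}Ze^{-i\tau Y}\,d\nu(\tau),$$
where $\nu$ is a symmetric $\alpha$-stable probability law. For $\alpha=1$ it is the Cauchy law $c\,d\tau/(\pi(c^2+\tau^2))$.

**Lemma 2.1.**

(i) *$K_{\alpha,c}$ is a normalized variable ordering, and $K_{\alpha,c}^*(Y)=m_Y(\mathbb H^N_+)$. A matrix commuting with $Y$ lies in $K_{\alpha,c}(Y)$ exactly when it is positive semidefinite.*

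(ii) *For $Z\in K_{\alpha,c}(Y)$ we have $\operatorname{dist}(Z,\mathbb H^N_+)\le c(\operatorname{osc}Y)^\alpha\|Z\|$.*

(iii) *If $J$ is compact, then $K_{\alpha,c}$ and $K^*_{\alpha,c}$ are $\alpha$-Hölder on $\mathbb H^N(J)$, with a constant that may depend on $N$. The cones $K_{\alpha,c}(Y)$, $Y\in\mathbb H^N(J)$, lie in one proper cone.*

*Proof.* The map $m_Y$ is self-adjoint and invertible, preserves the trace, and fixes the matrices commuting with $Y$. This gives (i). Part (ii) follows from $0\le1-m(s,t)\le c|s-t|^\alpha$.

For (iii), write $m_Y=\varphi(\operatorname{ad}Y)$, where $\varphi(d)=e^{-c|d|^\alpha}$ and $\operatorname{ad}Y$ is the self-adjoint operator $Z\mapsto YZ-ZY$. Let $A=\sum a_iP_i$ and $B=\sum b_jQ_j$ be spectral decompositions in dimension $N^2$. Since $\sum\|P_iQ_j\|^2=N^2$, Hölder's inequality gives
$$\|\varphi(A)-\varphi(B)\|^2\le c^2\sum_{i,j}|a_i-b_j|^{2\alpha}\|P_iQ_j\|^2\le c^2N^{2-2\alpha}\|A-B\|^{2\alpha}.$$
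Thus $Y\mapsto m_Y$ is $\alpha$-Hölder. On $\mathbb H^N(J)$, the norm of $m_Y^{-1}$ is at most $e^{c|J|^\alpha}$. The maps $m_{Y'}^{-1}m_Y$ and $m_{Y'}m_Y^{-1}$ therefore differ from the identity by $O(\|Y-Y'\|^\alpha)$. They carry the cone and the dual cone at $Y$ onto those at $Y'$. Finally, every $Z\in K_{\alpha,c}(Y)$ satisfies
$$\|Z\|\le e^{c|J|^\alpha}\|m_Y(Z)\|\le e^{c|J|^\alpha}\operatorname{tr}Z,$$
and this inequality defines a proper cone. ∎

The next identity is a form of the classical Taylor remainder for matrix functions.

**Lemma 2.2.** *Let $f\in C^2(J)$ and $k^z(s,t)=f[s,z,t]$. Let $Y\in\mathbb H^N(J)$, and take finitely many $x_l\in J$ and $E_l\succeq0$ with $\sum_lE_l=\mathrm{Id}$. Then*
$$\sum_lf(x_l)E_l-F(Y)-DF(Y)\Big(\sum_lx_lE_l-Y\Big)=\sum_lk^{x_l}_Y\big((x_l\mathrm{Id}-Y)E_l(x_l\mathrm{Id}-Y)\big). \tag{2}$$

*Proof.* Newton's formula reads
$$f(x_l)-f(s)-f[s,t](x_l-s)=(x_l-s)(x_l-t)f[s,x_l,t].$$
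Multiply by $P_sE_lP_t$ and sum over $l,s,t$. ∎

We finish with the function classes. Put $\Delta_r^2g(x)=g(x+r)-2g(x)+g(x-r)$.

**Definition 2.3.**

- For an open interval $I$, the class $\Lambda^\alpha_{\rm loc}(I)$ consists of the continuous functions $g$ with $|\Delta^2_rg(x)|=O(r^\alpha)$, locally uniformly in $x$.
- For $b\ge1$, the class $\mathcal W(b)$ consists of the positive continuous functions on $\mathbb R$ such that
$$g(s)\le b\,g(t)\quad(|s-t|\le1),\qquad|\Delta_r^2g(s)|\le b\,r\,g(s)\quad(0<r\le1).$$

We use the following standard fact (cf. [18, Chapter V, §4]). Bounds on $|g|$ and on $r^{-\alpha}|\Delta_r^2g|$ for small $r$ control the $\gamma$-Hölder constant of $g$ on interior subintervals, for every $\gamma\le\alpha$ with $\gamma<1$. To see this, iterate
$$2(g(x+r)-g(x))=g(x+2r)-g(x)-\Delta_r^2g(x+r).$$
Thus $\Lambda^\alpha_{\rm loc}$ is the local Hölder class for $\alpha<1$, while $\Lambda^1_{\rm loc}$ is the Zygmund class. If $\log g$ is Lipschitz on $\mathbb R$, then $g\in\mathcal W(b)$ for some $b$.

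## 3. Construction of the orderings

By (2), it suffices to make the kernels $m\,k^z$ positive for all $z$. Since $k^z(s,t)=h[s,t]$ for $h=f[\,\cdot\,,z]$, we first study $m(s,t)h[s,t]$ for a function $h\in C^1$ with $h'>0$. For $s\ne t$ we have
$$\partial_s\log h[s,t]=\frac{1}{s-t}\Big(\frac{h'(s)}{h[s,t]}-1\Big), \tag{3}$$
$$G(s,t):=\partial_s\partial_t\log h[s,t]=\frac1{(s-t)^2}\Big(\frac{h'(s)h'(t)}{h[s,t]^2}-1\Big). \tag{4}$$

Put $\rho(s,t)=c|s-t|^\alpha-\log h[s,t]$. By Schoenberg's theorem [19, Theorem 3.2.2], the kernel $e^{-\rho}=m\,h[\cdot,\cdot]$ is positive if
$$\sum_{i,j}a_ia_j\rho(s_i,s_j)\le0 \tag{5}$$
whenever $s_1<\dots<s_n$ and the real numbers $a_i$ sum to zero. With $U_i=a_1+\dots+a_i$, summation by parts turns the left-hand side into $\sum_{i,j<n}U_iU_jD_{ij}$, where
$$D_{ij}=\rho(s_{i+1},s_{j+1})-\rho(s_{i+1},s_j)-\rho(s_i,s_{j+1})+\rho(s_i,s_j).$$

**Proposition 3.1.** *Let $0<\alpha<1$ and let $J$ be compact. Suppose that $h\in C^1(J)$ and*
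$$0<h'(s)\le(1+b|s-t|^\alpha)h'(t),\qquad s,t\in J. \tag{6}$$
*If $c\,\alpha(1-\alpha)\ge2b+b^2|J|^\alpha$, then $m(s,t)h[s,t]$ is positive on $J$.*

*Proof.* By (6) and the mean value theorem, $|h'(s)/h[s,t]-1|\le b|s-t|^\alpha$. Hence (3) and (4) give, for $s\neq t$,
$$(s-t)\,\partial_s\rho\ge(c\alpha-b)|s-t|^\alpha\ge0,$$
$$\partial_s\partial_t\rho\ge\big(c\alpha(1-\alpha)-2b-b^2|J|^\alpha\big)|s-t|^{\alpha-2}\ge0 .$$
The second inequality and the continuity of $\rho$ yield $D_{ij}\ge0$ for $i\ne j$. The first shows that $\psi(s)=\rho(s,s_n)-\rho(s,s_1)$ is nonincreasing on $[s_1,s_n]$. Thus $\sum_jD_{ij}=\psi(s_{i+1})-\psi(s_i)\le0$, and
$$\sum_{i,j}U_iU_jD_{ij}=\sum_iU_i^2\sum_jD_{ij}-\frac12\sum_{i\ne j}(U_i-U_j)^2D_{ij}\le0 .\qquad∎$$

For $\alpha=1$, pointwise bounds on $G$ no longer suffice. We need a known estimate for generalized Hankel forms (see [20]), whose proof we include.

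**Lemma 3.1.** *Let $w\in C_c^\infty(\mathbb R)$ satisfy $|\Delta^2_rw|\le br$ for all $r>0$, and let*
$$E(s,t)=\int_0^1\theta(1-\theta)\,w''(\theta s+(1-\theta)t)\,d\theta .$$
*There is an absolute constant $C$ such that*
$$\Big|\iint E(s,t)u(s)v(t)\,ds\,dt\Big|\le Cb\|u\|_2\|v\|_2$$
*for all compactly supported $u,v\in L^2(\mathbb R)$.*

*Proof.* Write $w(x)=\int e^{i\lambda x}W(\lambda)\,d\lambda$ and $U(\xi)=\int e^{i\xi s}u(s)\,ds$, and define $V$ from $v$ in the same way. After the substitution $\xi=\theta\lambda$, $\eta=(1-\theta)\lambda$, the double integral becomes
$$-\iint_{\xi\eta>0}W(\xi+\eta)\frac{\xi\eta}{|\xi+\eta|}U(\xi)V(\eta)\,d\xi\,d\eta .$$
We treat the quadrant $\xi,\eta>0$; the other is symmetric. Let $U_j,V_j$ be the restrictions of $U,V$ to $[2^j,2^{j+1})$, $j\in\mathbb Z$. Fix an even $\psi\in C_c^\infty(\mathbb R\setminus\{0\})$ with $\psi(\lambda)=1/\lambda$ on $[1,4]$.

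In the term containing $U_j$ and $V_k$, put $l=\max(j,k)$. There we may replace $1/|\xi+\eta|$ by $2^{-l}\psi(2^{-l}(\xi+\eta))$. For an even Schwartz function $\kappa$ with integral zero, depending only on $\psi$, we have
$$w_l(x):=\int e^{i\lambda x}W(\lambda)\psi(2^{-l}\lambda)\,d\lambda=\frac12\int\Delta^2_{2^{-l}|y|}w(x)\,\kappa(y)\,dy .$$
Hence $\|w_l\|_\infty\le Cb2^{-l}$. By Plancherel's theorem, the term is at most
$$2^{-l}\|w_l\|_\infty\|\xi U_j\|_2\|\eta V_k\|_2\le Cb\,2^{-|j-k|}\|U_j\|_2\|V_k\|_2 .$$
Summing over $j,k$ with the Cauchy–Schwarz inequality proves the claim. ∎

**Proposition 3.2.** *For every $b\ge1$ there is $c(b)$ such that $e^{-c|s-t|}h[s,t]$ is positive on $\mathbb R$ whenever $h'\in\mathcal W(b)$ and $c\ge c(b)$.*

*Proof.* Mollification preserves $\mathcal W(b)$, so we may assume that $h$ is smooth. Let $u$ equal $U_i$ on $(s_i,s_{i+1})$ and vanish outside $[s_1,s_n]$. The left-hand side of (5) equals
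$$-2c\|u\|_2^2-\iint G(s,t)u(s)u(t)\,ds\,dt .$$
It suffices to bound the double integral by $C\|u\|_2^2$, where $C$ denotes constants depending only on $b$. Split $u=\sum_ju_j$, with $u_j$ supported in $[j,j+1]$.

*Pairs with $|j-k|\ge2$.* Integrating the two terms of (4) separately gives
$$\int_{|t-s|\ge1}|G(s,t)|\,dt\le\frac{h'(s)}{h(s+1)-h(s)}+\frac{h'(s)}{h(s)-h(s-1)}+2\le2b+2 .$$
By Schur's test, these pairs contribute at most $(2b+2)\|u\|_2^2$ in total.

*Pairs with $|j-k|\le1$.* Put $T=[j-1,j+2]$. As $G$ is unchanged when $h$ is multiplied by a constant, assume $h'(j)=1$. On $[j-4,j+5]$, the function $h'$ lies between $b^{-5}$ and $b^5$, and its second differences are at most $Cr$. In particular, $h'$ is $\frac34$-Hölder on $T$ with constant $C$.

Let $\chi$ be a translate of a fixed smooth cutoff, equal to one on $T$ and supported in $[j-2,j+3]$. Then $w=\chi h'$ satisfies $|\Delta_r^2w|\le Cr$ for all $r>0$. On $T\times T$ write $p=h'(s)$, $q=h'(t)$ and $\ell=h[s,t]$. The kernel of Lemma 3.1 is
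$$E=\partial_s\partial_th[s,t]=\frac{p+q-2\ell}{(s-t)^2},$$
and (4) can be rearranged as
$$G=\frac Ep+\frac{(p+q-2\ell)(p-\ell)}{p\,\ell\,(s-t)^2}+\frac{(p-\ell)(q-\ell)}{\ell^2(s-t)^2}.$$
The last two terms are at most $C|s-t|^{-1/2}$ in absolute value, so Schur's test applies to them. Lemma 3.1, applied to $u_j/h'$ and $u_k$, handles the first term. The pair therefore contributes at most $C\|u_j\|_2\|u_k\|_2$, and we sum over $|j-k|\le1$. ∎

We can now prove the main result of this section.

**Theorem 3.1.** *Let $f\in C^2(J)$ satisfy one of the following conditions.*

(A) *$0<\alpha<1$, $J$ is compact, and $f''$ is positive and $\alpha$-Hölder on $J$.*

(B) *$\alpha=1$, $J=\mathbb R$, and $f''\in\mathcal W(b)$ for some $b$.*

*Then there is $c>0$, independent of $N$, such that $\widehat F(X,Y)\in K_{\alpha,c}(Y)$ for all $X,Y\in\mathbb H^N(J)$ and all $N$. In particular, $F$ is $K_{\alpha,c}$-convex. Moreover, for every unital positive linear map $\Phi$ between matrix algebras and every Hermitian $X$ with spectrum in $J$,*
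$$f(Y)\preceq\int e^{i\tau Y}\,\Phi(f(X))\,e^{-i\tau Y}\,d\nu(\tau),\qquad Y=\Phi(X). \tag{7}$$

*Proof.* Fix $z\in J$ and put $h=f[\,\cdot\,,z]$. Then
$$h'(s)=\int_0^1\theta\,f''(z+\theta(s-z))\,d\theta .$$
In case (A), $f''$ satisfies (6) in place of $h'$ for some $b$. Both (6) and the inequalities defining $\mathcal W(b)$ survive contractions of the variable and positive combinations. Hence $h'$ satisfies them with the same $b$ as $f''$, whatever $z$ is.

By Proposition 3.1 or 3.2, a single $c$ makes all the kernels $m\,k^z$ positive. Thus $m_Y$ maps the right-hand side of (2) into $\mathbb H^N_+$.

Now let $X=\sum_lx_lQ_l$ be a spectral decomposition. The choice $E_l=Q_l$ gives the inclusion for $\widehat F$. The choice $E_l=\Phi(Q_l)$, $Y=\Phi(X)$ gives (7), because $m_Y$ fixes $f(Y)$. ∎

The function $X\mapsto\operatorname{tr}(Lf(X))$ need not be convex for $L\succeq0$. Nevertheless, pairing the inclusion for $\widehat F$ with $L\in K_{\alpha,c}^*(Y)$ gives a certificate of global optimality.

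**Corollary 3.1.** *In the setting of Theorem 3.1, let $D\subset\mathbb H^N(J)$ be convex and let $L\in\mathbb H^N$. Suppose that $Y\in D$ satisfies $\langle L,DF(Y)(X-Y)\rangle\ge0$ for all $X\in D$. If $m_Y^{-1}(L)\succeq0$, then $Y$ is a global minimizer of $\operatorname{tr}(Lf(X))$ on $D$.*

## 4. Rigidity and the characterization

We now show that no other choice of cones admits more functions. Up to Proposition 4.1, we assume the following.

- $N\ge4$, $0<\alpha\le1$, and $I$ is an open interval.
- $K$ is a cone-valued mapping on $\mathbb H^N(I)$, and for some $\mu>0$,
$$\operatorname{dist}(Z,\mathbb H^N_+)\le\mu(\operatorname{osc}Y)^\alpha\|Z\|\qquad\text{for all }Y\text{ and all }Z\in K(Y). \tag{8}$$
- $f\colon I\to\mathbb R$ is a function for which $F$ is $K$-convex.

Every normalized $\alpha$-Hölder ordering satisfies (8), as one sees by comparing $Y$ with $t\,\mathrm{Id}$ for an eigenvalue $t$ of $Y$. No regularity of $f$ is assumed. However, (1) for scalar matrices shows that $f$ is convex, and hence continuous.

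Fix $r_0>0$ with $\mu r_0^\alpha\le(2+2\sqrt N)^{-1}$ and put $\varepsilon(r)=2\mu r^\alpha$. Thus $\varepsilon(r)\le\frac13$ for $r\le r_0$. Let $\varphi_\sigma\ge0$ be a standard mollifier and put
$$f_\sigma(t)=(f*\varphi_\sigma)(t)+\sigma t^2 .$$
This function is smooth with $f_\sigma''>0$ on an interval $I_\sigma$, and $I_\sigma$ increases to $I$ as $\sigma\to0$.

**Lemma 4.1.** *Let $s_1,s_2,s_3,z\in I_\sigma$ lie in an interval of length $r\le r_0$, and let $v\in\mathbb R^3$. Then*
$$\big(v_iv_jf_\sigma[s_i,z,s_j]\big)_{i,j=1}^3+\varepsilon(r)\Big(\sum_{i=1}^3v_i^2f_\sigma'[s_i,z]\Big)\mathrm{Id}\succeq0 . \tag{9}$$

*Proof.* Let $\operatorname{osc}Y\le r$, and write $Z\in K(Y)$ as the difference $Z_+-Z_-$ of its positive and negative parts. By (8), $\|Z_-\|\le\mu r^\alpha\|Z\|$. Therefore
$$\operatorname{tr}Z\ge\|Z\|-(1+\sqrt N)\|Z_-\|\ge\tfrac12\|Z\|,$$
and consequently
$$Z+\varepsilon(r)(\operatorname{tr}Z)\,\mathrm{Id}\succeq0 . \tag{10}$$
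In particular, (10) holds for $Z=\frac12(f(Y+H)+f(Y-H))-f(Y)$ whenever $Y\pm H\in\mathbb H^N(I)$.

This property of $f$ is preserved by translations and positive combinations, and $t^2$ has it. Hence $f_\sigma$ has it too. Replace $H$ by $\tau H$, divide by $\tau^2$ and let $\tau\to0$. For $Y=\operatorname{diag}(y_i)$, we obtain (10) for the matrix with entries
$$Z_{ij}=\sum_kf_\sigma[y_i,y_k,y_j]H_{ik}H_{kj}.$$
Take $Y=\operatorname{diag}(s_1,s_2,s_3,z,\dots,z)$ and $H=\sum_{i\le3}v_i(e_ie_4^T+e_4e_i^T)$. The leading $3\times3$ block of $Z$ is the first matrix in (9). The trace of $Z$ is the sum in (9), because $f_\sigma[s,z,s]+f_\sigma[z,s,z]=f_\sigma'[s,z]$. ∎

In the next two lemmas we drop the index $\sigma$ and put $g=f''>0$. We fix $0<\delta\le r_0$ and a point $x_0$ with $[x_0-\delta,x_0+\delta]\subset I_\sigma$. The first lemma is a Harnack inequality.

**Lemma 4.2.** *If $|x-x_0|\le\delta/4$, then*
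$$g(x)\le e^{2/\alpha}(4/\delta)^{2}\,\Delta^2_{\delta/4}f(x)\le48\,e^{2/\alpha}g(x_0). \tag{11}$$

*Proof.* We begin with the second inequality. Let $t=x_0\pm\rho$ with $0<\rho\le\delta$, and put $A=f'[x_0,t]$. Apply (9) with
$$s_1=s_3=z=x_0,\qquad s_2=t,\qquad v=(g(x_0)^{-1/2},A^{-1/2},0).$$
The sum in (9) equals $2$, and $f[t,x_0,t]\le A$. The leading $2\times2$ minor therefore gives
$$f[x_0,x_0,t]^2\le\big(\tfrac12+\tfrac23\big)\big(1+\tfrac23\big)g(x_0)A\le2g(x_0)A .$$
For a fixed sign, set $u(\rho)=f(x_0\pm\rho)-f(x_0)\mp\rho f'(x_0)>0$. Then $u=\rho^2f[x_0,x_0,t]$ and $u'=\rho A$, so
$$-\Big(\frac1u\Big)'\ge\frac1{2g(x_0)\rho^3}.$$
Integration from $\rho$ to $2\rho$ yields $u(\rho)\le6g(x_0)\rho^2$ for $\rho\le\delta/2$. Thus, within distance $\delta/2$ of $x_0$, the function $f$ exceeds its tangent at $x_0$ by an amount between $0$ and $6g(x_0)(\delta/2)^2$. Hence $\Delta^2_{\delta/4}f(x)\le48g(x_0)(\delta/4)^2$.

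For the first inequality, let $0<\rho\le\delta/4$, $s_1=x-\rho$, $s_2=x+\rho$, and
$$\phi(\rho)=f[s_1,x,s_2]=\frac{\Delta_\rho^2f(x)}{2\rho^2}.$$
Differentiating these two expressions gives, respectively,
$$f[s_1,x,s_1]-2f[s_1,x,s_2]+f[s_2,x,s_2]=2\rho\phi',\qquad f'[s_1,x]+f'[s_2,x]=4\phi+2\rho\phi' .$$
Take $s_3=z=x$ and $v=(1,1,0)$ in (9), and test with the vector $(1,-1,0)$. We get
$$2\rho\phi'+2\varepsilon(2\rho)(4\phi+2\rho\phi')\ge0,$$
and hence $\phi'/\phi\ge-4\varepsilon(2\rho)/\rho$. Since $\int_0^{\delta/4}\varepsilon(2\rho)\,d\rho/\rho\le1/(3\alpha)$, it follows that $g(x)=2\phi(0+)\le2e^{2/\alpha}\phi(\delta/4)$. ∎

Inequality (9) is one-sided. The next lemma turns it into a two-sided estimate.

**Lemma 4.3.** *There is $C=C(\alpha,\mu,\delta)$ such that*
$$|\Delta_r^2g(x_0)|\le C\,g(x_0)\,r^\alpha,\qquad0<r\le\delta/28 . \tag{12}$$

*Proof.* Put $\rho_0=\delta/28$ and $T=[x_0-7\rho_0,x_0+7\rho_0]$. After multiplying $f$ by a constant, we may assume $g(x_0)=1$. Then $0<g\le C$ on $T$ by Lemma 4.2.

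Let $[x-\rho,x+\rho]\subset T$. In (9), take $(s_1,s_2,s_3)=(x-\rho,x,x+\rho)$, $z=x$ and $v=(1,1,1)$, and test with $(1,-2,1)$. This takes a second divided difference in each variable of $f[s,x,t]$. Hence
$$4\rho^4f[x-\rho,x-\rho,x,x,x,x+\rho,x+\rho]\ge-C\rho^\alpha .$$
By the Hermite–Genocchi formula, this divided difference is $1/6!$ times the mean of $g^{(4)}(x+\rho y)$ under a fixed even probability measure on $[-1,1]$.

Replace $\rho$ by $\rho/2$ and average over $x$ against a smooth even bump of radius $\rho/2$. We obtain a fixed smooth even probability density $\beta$, supported in $[-1,1]$, with the following property. If $\beta_\rho=\rho^{-1}\beta(\cdot/\rho)$ and $g_\rho=g*\beta_\rho$, then
$$g_\rho^{(4)}(x)\ge-C\rho^{\alpha-4}\qquad\text{whenever }[x-\rho,x+\rho]\subset T . \tag{13}$$
We shall repeatedly use the identity $g_\rho*\beta_{2\rho}=g_{2\rho}*\beta_\rho$.

*Step 1: third derivatives.* By (13), the functions $g_\rho'''$ are increasing up to a controlled error. For $2\rho\le\rho_0$ this gives
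$$\begin{aligned}g_\rho'''(x)&\le(g_\rho'''*\beta_{2\rho})(x+2\rho)+C\rho^{\alpha-3}\\&=(g_{2\rho}'''*\beta_\rho)(x+2\rho)+C\rho^{\alpha-3}\le g_{2\rho}'''(x+3\rho)+C'\rho^{\alpha-3}.\end{aligned}$$
Iterate until the scale lies in $(\rho_0/2,\rho_0]$, where the third derivative is bounded by $C$. The errors form a geometric series, and only values of $g$ within distance $4\rho_0$ of $x$ are involved. Shifting to the left instead gives the corresponding lower bound. Hence
$$|g_\rho'''(x)|\le C\rho^{\alpha-3}\qquad(|x-x_0|\le3\rho_0,\ \rho\le\rho_0).$$

*Step 2: second derivatives.* Write
$$g_\rho-g_{2\rho}=(g_\rho-g_\rho*\beta_{2\rho})+(g_{2\rho}*\beta_\rho-g_{2\rho}). \tag{14}$$
By Step 1, $|g''_\rho-g''_{2\rho}|\le C\rho^{\alpha-2}$ for $|x-x_0|\le2\rho_0$ and $2\rho\le\rho_0$. Summing over increasing dyadic scales gives $|g_\rho''|\le C\rho^{\alpha-2}$ on that interval, for all $\rho\le\rho_0$.

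*Step 3: conclusion.* Since $\beta$ is even, (14), Step 2 and Taylor's formula give $|g_\rho-g_{2\rho}|\le C\rho^\alpha$ for $|x-x_0|\le\rho_0$ and $2\rho\le\rho_0$. Summing over decreasing scales gives $|g-g_\rho|\le C\rho^\alpha$ there, for all $\rho\le\rho_0$. Finally, for $r\le\rho_0$,
$$|\Delta_r^2g(x_0)|\le4\sup|g-g_r|+r^2\sup|g_r''|\le Cr^\alpha,$$
where the suprema are taken over $|x-x_0|\le r$. ∎

We return to the original function $f$.

**Proposition 4.1.** *The function $f$ is of class $C^2$. Its second derivative $g$ satisfies (11) and (12) whenever $0<\delta\le r_0$ and $[x_0-\delta,x_0+\delta]\subset I$. In particular, either $f$ is affine, or $g>0$ and $g\in\Lambda^\alpha_{\rm loc}(I)$.*

*Proof.* We have $f_\sigma\to f$ locally uniformly. By the first inequality in (11), the functions $f_\sigma''$ are locally uniformly bounded. By (12) and the fact quoted after Definition 2.3, they are locally equicontinuous. The Arzelà–Ascoli theorem gives $f\in C^2$, and both estimates pass to the limit. By (11), the closed set $\{g=0\}$ is also open, so it is empty or all of $I$. ∎

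The two characterizations follow.

**Theorem 4.1.** *Let $I$ be an open interval, $f\colon I\to\mathbb R$ any function, $0<\alpha\le1$ and $N_0\ge4$. The following statements are equivalent.*

(i) *For every compact interval $J\subset I$, the mapping $F$ is $K$-convex on $\mathbb H^{N_0}(J)$ for some normalized $\alpha$-Hölder variable ordering $K$.*

(ii) *For every compact interval $J\subset I$, there is $c>0$ such that $F$ is $K_{\alpha,c}$-convex on $\mathbb H^N(J)$ for all $N$.*

(iii) *Either $f$ is affine, or $f\in C^2(I)$, $f''>0$ and $f''\in\Lambda^\alpha_{\rm loc}(I)$.*

*Proof.* Lemma 2.1 shows that (ii) implies (i). Proposition 4.1, applied on the interior of each $J$, shows that (i) implies (iii).

Assume (iii). The affine case is trivial, and for $\alpha<1$ we apply Theorem 3.1(A). For $\alpha=1$, choose $\chi\in C_c^\infty(I)$ with $0\le\chi\le1$ and $\chi=1$ on $J$. The function $\chi f''+1-\chi$ on $\mathbb R$ lies between two positive constants and has second differences $O(r)$. It therefore belongs to some $\mathcal W(b)$. It is the second derivative of an extension of $f|_J$, to which Theorem 3.1(B) applies. ∎

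**Theorem 4.2.** *For a function $f\colon\mathbb R\to\mathbb R$, the following statements are equivalent.*

(i) *For some $N\ge4$, the mapping $F$ is $K$-convex on $\mathbb H^N$ for a variable ordering that satisfies (8) with $\alpha=1$.*

(ii) *There is $c>0$ such that $F$ is $K_{1,c}$-convex on $\mathbb H^N$ for all $N$.*

(iii) *Either $f$ is affine, or $f\in C^2(\mathbb R)$ and $f''\in\mathcal W(b)$ for some $b$.*

*Proof.* By Theorem 3.1(B), (iii) implies (ii). By Lemma 2.1(ii), (ii) implies (i).

Assume (i) and that $f$ is not affine. Proposition 4.1 applies with $\delta=r_0$ at every point, with the same constants. Repeated use of (11) gives $g(s)\le Cg(t)$ for $|s-t|\le1$. This implies $|\Delta_r^2g(s)|\le Crg(s)$ for $\delta/28<r\le1$, and (12) covers the smaller $r$. ∎

**Example 4.1.**

- The functions $e^t$, $\cosh t$, $\sqrt{1+t^2}$, $\log(1+e^t)$ and $t^4+t^2$ satisfy Theorem 4.2(iii), since $\log f''$ is Lipschitz.
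- So does any $f$ with $f''(t)=3+\sum_{k\ge0}2^{-k}\cos(2^kt)$, although this $f''$ is nowhere differentiable.
- The function $e^{t^2}$ satisfies Theorem 4.1(iii), but not Theorem 4.2(iii).
- For $0<\gamma<1$, the function $t^2+|t|^{2+\gamma}$ satisfies Theorem 4.1(iii) on $\mathbb R$ exactly when $\alpha\le\gamma$.
- For $N\ge4$, the function $t^4$ admits no normalized Hölder ordering on $\mathbb H^N([-1,1])$. Indeed, a single interior zero of $f''$ forces $f$ to be affine. This rigidity holds on bounded domains, whereas [4, Theorem 3.2] concerns mappings on the whole space.

## 5. Polynomials in several matrix variables

For noncommuting matrices there is no joint spectral decomposition, so we define the ordering through its dual cone. Throughout this section we use the following notation.

- $\mathbb B_N$ is the set of tuples $X=(X_1,\dots,X_d)$ in $\mathbb H^N$ with $\|X_j\|_{\rm op}\le1$ for all $j$.
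- $p=\sum_wp_ww$ is a complex polynomial in noncommuting variables $x_1,\dots,x_d$, where $w$ runs over words. It is *symmetric*, meaning that it takes Hermitian values on Hermitian tuples.

**Definition 5.1.** For $0<\varepsilon\le1$ and $Y\in\mathbb B_N$, let $\mathcal P_\varepsilon(Y)$ be the set of $L\in\mathbb H^N$ such that
$$\pm i(Y_jL-LY_j)\preceq\varepsilon L,\qquad Y_jLY_j\preceq(1+\varepsilon)^2L,\qquad j=1,\dots,d .$$
Let $K^\varepsilon(Y)$ be the dual cone of $\mathcal P_\varepsilon(Y)$.

Thus the admissible weights $L$ are those that almost commute with $Y$. They are described by $3d$ linear matrix inequalities.

**Lemma 5.1.** *$K^\varepsilon$ is a variable ordering, and $K^\varepsilon(Y)=\mathbb H^N_+$ if all $Y_j$ are scalar. It is Lipschitz uniformly in $N$, in the following sense: if $Z\in K^\varepsilon(Y)$, then*
$$\operatorname{dist}_1(Z,K^\varepsilon(Y'))\le\frac2\varepsilon\max_j\|Y_j-Y_j'\|_{\rm op}\,\|Z\|_1,$$
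*where the subscript $1$ refers to the trace norm.*

*Proof.* The closed convex cone $\mathcal P_\varepsilon(Y)$ lies in $\mathbb H^N_+$ and has $\mathrm{Id}$ in its interior. Hence it is proper, and so is its dual. It contains every $L\succeq0$ that commutes with all $Y_j$, which settles the scalar case.

Put $\delta=\max_j\|Y_j-Y_j'\|_{\rm op}$, and let $L\in\mathcal P_\varepsilon(Y')$ with $\|L\|_{\rm op}\le1$. Replacing $Y'$ by $Y$ changes the left-hand sides in Definition 5.1 by at most $2\delta$ in operator norm. It follows that $L+(2\delta/\varepsilon)\mathrm{Id}\in\mathcal P_\varepsilon(Y)$. Hence $-\langle L,Z\rangle\le(2\delta/\varepsilon)\|Z\|_1$. By duality, the supremum of $-\langle L,Z\rangle$ over these $L$ is the stated distance. ∎

**Theorem 5.1.** *The following statements are equivalent.*

(i) *For all $M\ge N$, all $X\in\mathbb B_M$ and all isometries $V\in\mathbb C^{M\times N}$,*
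$$\operatorname{tr}p(V^*XV)\le\operatorname{tr}V^*p(X)V .$$

(ii) *For every $\kappa>0$ there is $\varepsilon\in(0,1]$ such that $p_\kappa=p+\kappa\sum_jx_j^2$ is $K^\varepsilon$-convex on $\mathbb B_N$ for all $N$.*

*Proof.* Assume (ii). We use Davis's reflection argument [12]. Let $\Pi=VV^*$ and $R=2\Pi-\mathrm{Id}$. The midpoint $Y=\frac12(X+RXR)$ commutes with $\Pi$, so $\Pi\in\mathcal P_\varepsilon(Y)$. Pairing (1) for the points $X$ and $RXR$ with $\Pi$ gives (i) for $p_\kappa$. Now let $\kappa\to0$.

Assume (i). For $X\in\mathbb B_M$, for $d$-tuples $A,B$ of $N\times N$ matrices and for a $d$-tuple $G$ of $M\times N$ matrices, define
$$Q(X;A,B;G)=\sum_{w=a\,x_i\,b\,x_j\,e}p_w\operatorname{tr}\big(G_i^*\,b(X)\,G_j\,e(A)\,a(B)\big).$$
The sum runs over all words $w$ and all ways of marking two of their letters; the words $a,b,e$ may be empty. Related Hessian forms are used in [9,21]. Write $\|G\|^2=\sum_j\|G_j\|^2$.

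*Step 1.* We claim that
$$Q(X;Y,Y;G)\ge0\qquad(X\in\mathbb B_M,\ Y\in\mathbb B_N). \tag{15}$$
By continuity, we may assume that all entries of $X$ and $Y$ have operator norm less than one. For small real $\tau$, apply (i) to the tuple
$$X_j^\tau=\begin{pmatrix}Y_j&\tau G_j^*\\ \tau G_j&X_j\end{pmatrix},$$
with $V$ the inclusion of the first block. Then
$$0\le\operatorname{tr}V^*p(X^\tau)V-\operatorname{tr}p(Y)=\tau^2Q(X;Y,Y;G)+O(\tau^3),$$
which proves (15).

*Step 2.* Let $X,Y\in\mathbb B_N$ and $H=X-Y$. Expand $p(Y+H)$, and group the terms with at least two factors $H$ by the positions of the first and the last such factor. This gives
$$\widehat p(X,Y)=\sum_{w=a\,x_i\,b\,x_j\,e}p_w\,a(Y)H_i\,b(X)H_j\,e(Y).$$
Let $L\in\mathcal P_\varepsilon(Y)$ be positive definite, and put
$$A_j=L^{-1/2}Y_jL^{1/2},\qquad A^*=(A_j^*)_j,\qquad G_j=H_jL^{1/2}.$$
Since $e(Y)La(Y)=L^{1/2}e(A)a(A^*)L^{1/2}$, we obtain
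$$\langle L,\widehat{p_\kappa}(X,Y)\rangle=Q(X;A,A^*;G)+\kappa\|G\|^2 . \tag{16}$$

*Step 3.* The inequalities in Definition 5.1 say precisely that $\|A_j-A_j^*\|_{\rm op}\le\varepsilon$ and $\|A_j\|_{\rm op}\le1+\varepsilon$. Therefore
$$Y_j'=\frac{A_j+A_j^*}{2(1+\varepsilon)}$$
defines a tuple $Y'\in\mathbb B_N$ with $\|A_j-Y_j'\|_{\rm op}\le3\varepsilon/2$. For any matrices $S,T$ of the appropriate sizes,
$$|\operatorname{tr}(G_i^*SG_jT)|\le\|S\|_{\rm op}\|T\|_{\rm op}\|G_i\|\|G_j\|.$$
Hence there is $C_p>0$, depending only on $p$, such that
$$|Q(X;A,A^*;G)-Q(X;Y',Y';G)|\le C_p\,\varepsilon\|G\|^2 .$$
Choose $\varepsilon=\min\{1,\kappa/C_p\}$. By (15), the expression (16) is nonnegative. Positive definite matrices are dense in $\mathcal P_\varepsilon(Y)$, so $\widehat{p_\kappa}(X,Y)\in K^\varepsilon(Y)$. This proves (ii). ∎

**Remark 5.1.** For $d=1$, condition (i) is ordinary convexity on $[-1,1]$, by the trace Jensen inequality [13]. For general $d$, it therefore holds for all sums of convex polynomials of real linear forms in $x_1,\dots,x_d$.

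It also holds for $p+\lambda\sum_jx_j^2$ with any symmetric $p$ and all large $\lambda$. Indeed, (15) is then immediate, and Steps 2 and 3 use nothing else. Thus there is no bound on the degree, in contrast with [9].

The term with $\kappa$ cannot be omitted. The polynomial $x_1^4$ satisfies (i), but by Lemma 5.1 and Proposition 4.1 it is not $K^\varepsilon$-convex for $N\ge4$.

## 6. A particular case

For the matrix exponential, both the minimal variable $K$-convexification and the best constant $c$ can be computed. This example also shows that a variable ordering can be indispensable.

**Theorem 6.1.** *Let $F(X)=e^X$ on $\mathbb H^N$, with $N\ge2$.*

(i) *$K_F(Y)=DF(Y)(\mathbb H^N_+)$ for all $Y$.*

(ii) *$F$ is not convex with respect to any fixed closed convex pointed cone.*

(iii) *$F$ is $K_{1,c}$-convex if and only if $c\ge\frac12$.*

*Proof.* (i) The logarithm is operator concave [8, Chapter V], so
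$$X-Y\preceq DF(Y)^{-1}(e^X-e^Y).$$
This means that $\widehat F(X,Y)\in DF(Y)(\mathbb H^N_+)$. Conversely, let $P\succeq0$. The matrix $e^{Y-\tau P}$ stays bounded as $\tau\to+\infty$, and therefore $\tau^{-1}\widehat F(Y-\tau P,Y)\to DF(Y)P$.

(ii) Such a cone would contain every $K_F(Y)$. Its dual has interior points and hence contains a nonscalar matrix $L$. By (i) and the self-adjointness of $DF(Y)$, we have $DF(Y)L\succeq0$ for all $Y$. Choose an orthonormal basis with $L_{12}\ne0$, and take $Y=\operatorname{diag}(\tau,-\tau,0,\dots,0)$. The leading $2\times2$ minor gives
$$L_{11}L_{22}\ge|L_{12}|^2\Big(\frac{\sinh\tau}\tau\Big)^2,$$
which fails for large $\tau$.

(iii) The graph of $K_{1,c}$ is closed. By (i), $F$ is therefore $K_{1,c}$-convex exactly when all $N\times N$ matrices of the kernel
$$e^{-c|s-t|}\,\frac{e^s-e^t}{s-t}=\frac{e^{(s+t)/2}}2\int_0^1\big(e^{-(c-\theta/2)|s-t|}+e^{-(c+\theta/2)|s-t|}\big)\,d\theta$$
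are positive semidefinite. For $c\ge\frac12$, the integrand is a sum of positive kernels. For $c<\frac12$, the $2\times2$ minor at $s=-t$ is negative when $t$ is large. ∎

In explicit terms, for all Hermitian $X,X'$, all $\lambda\in[0,1]$ and $Y=\lambda X+(1-\lambda)X'$,
$$e^Y\preceq\frac2\pi\int_{\mathbb R}e^{i\tau Y}\big(\lambda e^X+(1-\lambda)e^{X'}\big)e^{-i\tau Y}\,\frac{d\tau}{1+4\tau^2}.$$

## 7. Final remarks

For normalized variable orderings, the analyticity required by the classical theory is replaced by an exact correspondence. In dimension at least four, the Hölder exponent that the ordering can have over compact spectral intervals is the Hölder–Zygmund exponent of the positive function $f''$.

By Lemma 2.1(iii), the orderings $K_{1,c}$ have Lipschitz dual generators and lie in a common proper cone on compact spectral intervals. These are the conditions on the ordering in [2, Theorem 4.3]. Composing with affine matrix-valued mappings therefore gives $K$-convex problems of any size with explicit cones.

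Several questions remain open. Our necessity proof uses $4\times4$ matrices, and we have not settled the sizes two and three. We have not characterized the functions that admit a merely continuous normalized ordering, or one that is smoother than Lipschitz. In several variables, it would be interesting to find the exact regularity condition that extends Theorem 5.1 beyond polynomials.
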